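# Near-Optimal Demodulation in Quasi-Polynomial Time for Molecular Communication with Reversible Diffusion and Localised Reactions

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum a posteriori (MAP) demodulator for diffusion-based molecular communication tracks the joint distribution of the molecule counts throughout the medium, and therefore has exponentially many states. This paper shows that far fewer suffice. We assume that diffusion obeys detailed balance, that the medium starts empty, and that the transmitter and receiver are finite-state chemical systems confined to a fixed number of voxels. Their reactions may be non-linear, and inter-symbol interference is not truncated. Let $N$ bound the numbers of voxels, molecules, symbols and chemical states, the rates, and the equilibrium imbalance between the reacting voxels. We derive a deterministic demodulator that runs in time $\exp(O(\log^3N))$ and whose symbol and sequence error probabilities are within $1/N$ of the MAP values. It uses a linear recursion of dimension $\exp(O(\log^3N))$, and in the worst case every linear recursion that reproduces the likelihood needs dimension $\exp(\Omega(\log^3N))$. We also prove that the medium can be replaced, with total variation error $1/N$, by first-order reactions among $O(\log^3N(\log\log N)^2)$ species.

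## 1 Introduction

A molecular transmitter releases signalling molecules into a fluid, and a receiver detects them through chemical reactions. The fluid stores information about the past. Molecules from old symbols keep arriving, and molecules released by a receptor may bind again.

Chou [1] modelled the transmitter, the medium and a ligand-receptor receiver as one continuous-time Markov process (CTMP), and derived the MAP demodulator for the continuous history of the number of complexes. This demodulator requires the solution of a Bayesian filtering problem. With up to $n$ molecules in $N_v$ voxels, the medium alone has $\binom{n+N_v}{n}$ states. The exact filter was therefore run in [1] on only three voxels, and a sub-optimal filter based on internal models was used elsewhere. The treatment of inter-symbol interference (ISI) needed either exponentially many internal models or an approximate superposition, and the general ISI problem was left open.

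This paper asks whether the exponential cost is necessary. We assume an initially empty medium that obeys detailed balance, and finite-state chemistry in a fixed number of voxels. This covers the model of [1] once its molecule counts are capped. We write $N$ for a common bound on the size parameters listed in Section 3.1.

Under these assumptions, the paper makes three contributions.

1. The medium is equivalent, up to error $1/N$ in the law of the whole trajectory of the reacting voxels, to reaction cascades with $O(\log^3N(\log\log N)^2)$ species. This number does not depend on the number of voxels.
2. Symbol and sequence detection within $1/N$ of the MAP error probability is possible in deterministic time $\exp(O(\log^3N))$ when $N_v\le N$. Saturation, rebinding, transmitter noise and the full ISI are all included.
3. The exponent $\log^3N$ is optimal, in the worst case, for the dimension of a linear recursion that reproduces the likelihood. This lower bound covers hidden Markov and trellis models.

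The results are asymptotic and our constants are large, so we do not claim a practical receiver. The third result does not bound the running time of arbitrary algorithms.

Section 2 reviews earlier work. Section 3 gives the model and its reduction to cascades. Section 4 derives the demodulator, Section 5 states the lower bound, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Related work

**Receivers.** The filter of [1] was extended to other receiver circuits in [2] and approximated by chemical reactions in [3]. Both papers avoid the filtering problem by using internal models. In concentration sensing, rebinding causes a similar dependence of the likelihood on the whole history [4]. General filters for reaction networks use particles [5] or projection [6]. To our knowledge, none of these methods has been proved to approach the MAP error probability at sub-exponential cost in the present setting.

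**Inter-symbol interference.** Viterbi detectors for molecular channels have exponentially many states in the retained memory length [7]. So does a recent sequence detector for non-linear receivers [8]. Reduced-state detectors shorten the memory by decision feedback [9] or pre-processing [10]. We keep the entire memory and bound the loss relative to MAP detection.

**Models.** Short exponential sums for slowly decaying kernels are classical [11], and mixtures of exponentials are used to fit heavy-tailed delays [12]. Miclo [13] represents the absorption time of a reversible chain exactly as a mixture of sums of exponential times, using the whole spectrum. Fornace and Lindsey [14] bound the error of compressing a reversible chain onto selected states.

The closest precedent is the pseudomode method for open quantum systems. It replaces a Gaussian bath by polylogarithmically many modes with possibly unphysical weights [15, 16]. Section 4 uses the same idea for a classical medium. Physical pseudomodes are obtained in [17] subject to a feasibility condition. Our cascades have non-negative rates for every medium that obeys detailed balance.

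**Others.** The positivity of those rates rests on a heat kernel inequality, Lemma 1. Half of it follows from a theorem of Sağlam [18, Theorem 1.3], and our proof is, like his, an entropy argument for a conditioned walk. Related monotonicity properties of the entropic transport cost of diffusions appear in [19]. The cascade is a variant of uniformisation with varying rates [20]. The rank argument of Section 5 is standard for stochastic automata [21].

## 3 End-to-end communication models

We write $\|\cdot\|$ for the total variation norm, which for a vector is the sum of the absolute values of its entries. The Euclidean and spectral norms are $\|\cdot\|_2$, and $x_+=\max(x,0)$.

### 3.1 Model assumptions

The unit of time is one symbol duration. The transmitter sends independent symbols $s=(s_0,\dots,s_{T-1})$ with known priors from an alphabet of size $K$.

**Transmission medium.** Free molecules move independently among $N_v$ voxels. A molecule jumps from $x$ to $y$ at rate $d_{xy}$, and it may also be lost by degradation or at a boundary. Its total rate of leaving any voxel is at most $\Gamma$, where $\Gamma\ge1$. We assume detailed balance:
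$$\omega_xd_{xy}=\omega_yd_{yx}\qquad\text{for some positive weights }\omega_x .$$

All other reactions take place in $p$ voxels, called *ports*. The remaining voxels form the *interior*. We put $\chi=\max\sqrt{\omega_c/\omega_a}$, with the maximum over ports $a,c$. The model of [1] has $p=2$ and $\chi=1$.

**Transmitter and receiver.** The *port state* $X(t)$ consists of the numbers of free molecules in the ports and an internal state $z(t)$ in a finite set $\mathcal Z$. Reactions change $X$ at rates that are arbitrary functions of $X$, with total rate at most $\Lambda$. The initial state is known and has no free molecules.

At time $i$ the symbol $s_i$ is *loaded*, which means that $X$ is replaced by a prescribed function of $X$ and $s_i$. Loading may switch reactions on or release a burst. The receiver signal $b(t)$, for example the number of complexes, is a function of $z(t)$ and is unchanged by loading. Its history on $[0,T]$ is $\mathcal B$.

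The number of molecules that the chemistry has put into the ports, less the number it has taken out, never exceeds $n$, whatever the medium does. Hence there are at most $n$ free molecules.

A transmitter with unbounded counts can be stopped at a cap. This changes any error probability by at most the probability of reaching the cap. For a fixed reaction network, $|\mathcal Z|$ is then polynomial in the cap, in $K$ and in the number $M$ of receptors.

**Size.** The system has *size* $N$ if the integer $N$ is at least each of
$$T,\quad K,\quad|\mathcal Z|,\quad n,\quad\Gamma,\quad\Lambda,\quad\chi .$$
Throughout, $p$ is fixed, implied constants may depend on $p$, and $N$ exceeds a constant depending on $p$. A prescribed accuracy $\varepsilon$ is obtained by taking $N\ge1/\varepsilon$.

### 3.2 The medium as seen from the ports

Let $A$ be the matrix indexed by interior voxels whose diagonal entries are the total leaving rates and whose other entries are $-\sqrt{d_{xy}d_{yx}}$. By detailed balance, $-A$ is diagonally similar to the generator of motion in the interior. Thus $A$ is symmetric and, by Gershgorin's theorem, has spectrum in $[0,2\Gamma]$.

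For a port $a$, put $\alpha_a(x)=\sqrt{d_{ax}d_{xa}}$, so that $\|\alpha_a\|_2\le\Gamma$. For a function $f$ define
$$[f]_{ac}=\sqrt{\omega_c/\omega_a}\,\langle\alpha_a,f(A)\alpha_c\rangle .$$
With $B=\chi\Gamma^2$, the spectral theorem gives
$$|[f]_{ac}|\le B\sup_{[0,2\Gamma]}|f|.\tag{1}$$

A molecule in port $a$ enters the interior at some rate $e_a\le\Gamma$. It starts an excursion that ends in port $c$, after a time in $[t,t+dt]$, at rate $H_{ac}(t)\,dt$. The same similarity gives
$$H_{ac}(t)=[e^{-tx}]_{ac},\qquad \sum_c\int_0^\infty H_{ac}(t)\,dt\le e_a.\tag{2}$$
Molecules in the interior interact with nothing, so the outcome of an excursion can be drawn when it starts. The interior therefore affects the ports only through the $e_a$ and $H_{ac}$.

### 3.3 A reduced end-to-end model

Put $L=8\log N$, $\ell=400L\log L$ and $k=\lceil2\ell^2\rceil$. For $j\ge1$ define
$$\beta_j=2\Gamma\cdot2^{-\lfloor(j-1)/k\rfloor},\qquad \Pi_j(x)=\prod_{i<j}(1-x/\beta_i)_+,\qquad w_{acj}=\big([\Pi_j]_{ac}\big)_+ .$$
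The rates $\beta_j$ come in blocks of length $k$ and halve from one block to the next. Let $r$ be the least multiple of $k$ for which $\tau:=\sum_{j\le r}1/\beta_j\ge2T$. Then $r=O(k\log N)$.

Let $S_a$ denote a free molecule in port $a$. The *cascade model* removes the interior and the jumps into it. In their place it has species $Y_{c,j}$, $1\le j\le r$, and the reactions
$$S_a\xrightarrow{\;w_{acj}/\beta_j\;}Y_{c,j},\qquad Y_{c,j}\xrightarrow{\;\beta_j\;}Y_{c,j-1},\qquad S_a\xrightarrow{\;(e_a-\tilde e_a)_+\;}\emptyset,\tag{3}$$
where $Y_{c,0}=S_c$ and $\tilde e_a=\sum_c\sum_{j\le r}w_{acj}/\beta_j$. Everything else is unchanged.

**Theorem 1.** *Consider a system of size $N$ as in Section 3.1, with any number of voxels. For every symbol sequence, the laws of $(X(t))_{0\le t\le T}$ in the original and cascade models differ by at most $1/N$ in norm. The cascade model has $pr=O(\log^3N(\log\log N)^2)$ additional species, and the reactions (3) do not depend on the chemistry in the ports.*

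The difficulty is positivity. The kernel $H_{aa}$ is a mixture of exponentials. For distant ports, however, $H_{ac}$ starts at zero, so its exponential expansion has coefficients of both signs. We must show that taking the positive part in $w_{acj}$ costs almost nothing.

In the next two lemmas, $A$ is any symmetric positive semidefinite matrix with non-positive off-diagonal entries. The vectors $u,v$ are non-negative with $\|u\|_2=\|v\|_2=1$, and $h(t)=\langle u,e^{-tA}v\rangle$.

**Lemma 1.** *For all $t>0$, $\;h(t)\le h(1)^{\min(t,1/t)}$.*

**Lemma 2.** *Let $L\ge3$ and $\ell=400L\log L$. If finitely many numbers $\theta_i\in(0,\ell^{-2}]$ have sum 1, and $\Pi(x)=\prod_i(1-\theta_ix)_+$, then $\langle u,\Pi(A)v\rangle\ge-4e^{-L}$.*

Lemma 1 says that a heat kernel has no sharp dips in time. Its derivatives can therefore be bounded relative to its value, and this gives Lemma 2. Appendix A proves both lemmas and Theorem 1.

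### 3.4 Discussion

It was suggested in [1] that the internal models might be approximated by lower order chemical reactions. Theorem 1 gives such an approximation of the medium, and it reproduces the noise as well as the mean.

Detailed balance allows obstacles, inhomogeneous diffusion coefficients and unequal voxels. It also allows uniform drift in a box, although $\chi$ then grows exponentially with the Péclet number. General flows are not covered.

## 4 The near-MAP demodulator

### 4.1 The MAP framework

Our benchmark knows the exact model and the continuous history $\mathcal B$. It maximises $\mathbf P[s_i\mid\mathcal B]$ for symbol detection and $\mathbf P[s\mid\mathcal B]$ for sequence detection.

**Theorem 2.** *Consider a system of size $N$ as in Section 3.1, with $N_v\le N$, whose rates and priors are given in tables as rationals of at most $N$ bits. A deterministic algorithm reads $N^{O(1)}$ samples of $b$, uses $\exp(O(\log^3N))$ bit operations, and outputs the following.*

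*(a) For $\theta$ equal to any symbol $s_i$ or to $X(T)$, a distribution $\hat P$ with $\mathbf E\,\|\hat P-\mathbf P[\theta\in\cdot\mid\mathcal B]\|\le1/N$.*

*(b) For each symbol, a decision whose error probability exceeds that of the MAP decision by at most $1/N$.*

*(c) A sequence whose error probability exceeds that of the MAP sequence by at most $1/N$.*

The cascade model is already a CTMP with quasi-polynomially many states. We reach the exponent $\log^3N$ by a second reduction of the medium, in which negative weights are allowed.

### 4.2 Computing the likelihood

Put $\Delta=N^{-8}$, $I=T/\Delta$ and $y_i=b(i\Delta)$. We use rational numbers $\xi_l\in(0,1)$ and $v_{acl}$, with $1\le l\le r'=O(\log^2N)$, such that
$$\Big|\Delta^2[(1-\Delta x)^i]_{ac}-\sum_lv_{acl}(1-\xi_l)^i\Big|\le N^{-23}\qquad(0\le i\le I).\tag{4}$$
Replace the interior by $pr'$ compartments $(c,l)$. A step of length $\Delta$ has three parts, whose weights multiply.

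1. If the step starts at an integer time, the next symbol is loaded.
2. Every free molecule moves.
   - From port $a$, it goes to another port $c$ with weight $\Delta d_{ac}$, or to compartment $(c,l)$ with weight $v_{acl}/\xi_l$. It stays with weight one minus $\Delta$ times its original leaving rate. It is lost with the weight that makes the total one.
   - From compartment $(c,l)$, it goes to port $c$ with weight $\xi_l$ and stays with weight $1-\xi_l$.
3. At most one reaction fires, each with probability $\Delta$ times its rate.

These rules treat all molecules alike. They therefore act on states consisting of $z$ and the counts in the ports and compartments. The number of such states is
$$D\le|\mathcal Z|(n+1)^{p(r'+1)}=\exp(O(\log^3N)).$$
Let $W_i(s)$ be the $D\times D$ matrix of step $i$. Let $O(y)$ be the diagonal indicator matrix of the states with $b=y$. Starting from the indicator row vector $\gamma_0$ of the initial state, run
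$$\gamma_i=\gamma_{i-1}W_i(s)\,O(y_i).\tag{5}$$

Summing the entries of $\gamma_I$ over the compartment counts gives a signed weight to each sample string $y$ and final port state. We turn a string into a history by placing each change at an independent uniform time within its step. This defines a signed measure $\tilde{\mathbf P}_s$ for $(\mathcal B,X(T))$. Let $\mathbf P_s$ be the true law given $s$.

**Proposition 1.** *Under the assumptions of Theorem 2, numbers satisfying (4) exist and can be found in time $N^{O(1)}$. For every $s$, $\|\mathbf P_s-\tilde{\mathbf P}_s\|\le N^{-2}$.*

The proof is in Appendix B.

### 4.3 The demodulation filter

Each symbol enters only one of the matrices $W_i$. We can sum over it by averaging that matrix with the prior, or we can fix its value. A single pass of (5) therefore gives the joint weight $\tilde{\mathbf P}[\theta,y]$ for one value of $\theta$, where $\theta$ is a symbol, a prefix of $s$, or $X(T)$.

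The matrices are computed in $(ND)^{O(1)}$ operations by moving one molecule at a time. All elementary weights have a common denominator, and numerators, of $N^{O(1)}$ bits. Each path weight is a product of $N^{O(1)}$ of them. Exact arithmetic thus uses numbers of $N^{O(1)}$ bits, and a pass costs $\exp(O(\log^3N))$ bit operations.

*Proof of Theorem 2(a) and (b).* Let $\hat P$ be proportional to $\tilde{\mathbf P}[\theta,y]_+$, and arbitrary if this vector is zero.

Take a measure on histories that dominates both models. Let $f$ and $\tilde f$ be the true and signed joint densities of $(\theta,\mathcal B)$, regarded as vectors indexed by $\theta$. Proposition 1 gives
$$\int\|f-\tilde f\|\le N^{-2}.\tag{6}$$
The uniform times do not depend on $\theta$, so $\tilde f$ is a non-negative multiple of $\tilde{\mathbf P}[\cdot,y]$. Hence $\tilde f_+=\|\tilde f_+\|\hat P$, and
$$\big\|f-\|f\|\hat P\big\|\le\|f-\tilde f_+\|+\big|\|\tilde f_+\|-\|f\|\big|\le2\|f-\tilde f\|.$$
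Integrating proves (a).

For (b), choose a maximiser of $\hat P$. Its true posterior probability is below the maximum by at most $\|\hat P-\mathbf P[\theta\in\cdot\mid\mathcal B]\|$, and (a) applies. ∎

### 4.4 Inter-symbol interference

Recursion (5) retains the effect of every earlier symbol without decision feedback. For sequence detection, it remains to avoid listing all $K^T$ candidates.

*Proof of Theorem 2(c).* Build prefixes one symbol at a time. At each length, extend the retained prefixes in all ways and keep the $2N$ of largest weight $\tilde{\mathbf P}[\text{prefix},y]$, or all of them if there are fewer. Output the retained full sequence $\hat s$ of largest weight. This takes at most $2NKT$ passes.

Use the densities above with $\theta=s$. Put $e=\|f-\tilde f\|$, and let $s^*$ maximise $f$. If $s^*$ survives, then $f(s^*)-f(\hat s)\le e$.

Otherwise a prefix of $s^*$ is discarded at some length. Then $2N$ distinct prefixes of that length each have $\tilde f$-mass at least $f(s^*)-e$. Their total $\tilde f$-mass is at most $\|f\|+e$, so $f(s^*)\le\|f\|/(2N)+2e$.

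In both cases $f(s^*)-f(\hat s)\le\|f\|/(2N)+2e$. By (6), the excess error probability is at most $1/(2N)+2N^{-2}\le1/N$. ∎

## 5 Optimality of the filter dimension

Consider signed measures $\tilde{\mathbf P}_s$ on histories, and an integer time $t_0$. Fix the symbols loaded from $t_0$ onwards and vary the earlier ones. The marginals of $\tilde{\mathbf P}_s$ on the future history $(b(t))_{t_0<t\le T}$ span a vector space. We call the largest dimension of such a space, over all $t_0$ and all fixed symbols, the *dimension* of the model.

A hidden Markov or trellis model with $D$ states has dimension at most $D$, because its future law is linear in the state distribution at $t_0$. The same holds for any recursion of the form (5) with vectors of length $D$, whatever the signs of its entries.

**Theorem 3.** *There is a constant $c>0$ such that, for every large $N$, some system satisfying the assumptions of Theorem 2 has the following property. Every model whose law of $\mathcal B$ is within $1/2$ in norm of the true law, for all $s$, has dimension at least $\exp(c\log^3N)$. The system consists of a homogeneous line of voxels, a transmitter that releases bursts, and a ligand-receptor receiver.*

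Together with Proposition 1, this shows that the worst-case dimension is $\exp(\Theta(\log^3N))$. The proof, in Appendix C, stores $\Omega(\log^2N)$ digits of $\Omega(\log N)$ bits each in the medium, and reads them back after transmission has stopped.

A model in which the molecules are distributed among $R$ additional species has at most $|\mathcal Z|(n+1)^{R+p}$ states. Theorem 3 therefore forces $R=\Omega(\log^2N)$ in the worst case. The number of species in Theorem 1 is optimal up to a factor $O(\log N(\log\log N)^2)$.

## 6 Conclusions and future work

When diffusion obeys detailed balance and finite-state reactions occupy a fixed number of voxels, near-optimal demodulation with full ISI takes quasi-polynomial time. We have determined the worst-case dimension of a linear likelihood recursion up to a constant in the exponent, and shown that short reaction cascades can stand in for the medium.

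It remains open whether an algorithm of a different kind achieves polynomial time. Receivers that occupy many voxels, and reductions with practical constants, also need further work.

## Appendix A. Proof of Theorem 1

### A.1 Proof of Lemma 1

By continuity we may assume that $u$ and $v$ are strictly positive. Fix $t>0$. For $0\le\sigma\le t$, put
$$f=e^{-\sigma A}u,\qquad g=e^{-(t-\sigma)A}v,\qquad \rho_\sigma(x)=f(x)g(x)/h(t).$$
The vectors $f,g$ are positive and $\rho_\sigma$ is a probability vector. Write
$$\mathcal L(t)=-\log h(t)\ge0,\qquad \eta=h'(t)/h(t)=-\langle f,Ag\rangle/h(t).$$
For $x\ne y$, let $\phi_{xy}=-A_{xy}f(x)g(y)/h(t)\ge0$. Differentiation gives $\partial_\sigma\rho_\sigma(y)=\sum_{x\neq y}(\phi_{xy}-\phi_{yx})$.

Define $\Theta(\sigma)=\sum_x\rho_\sigma(x)\log(f(x)/g(x))$. Since $\partial_\sigma f=-Af$ and $\partial_\sigma g=Ag$,
$$\Theta'(\sigma)=2\eta-\Sigma(\sigma),\qquad \Sigma(\sigma)=\sum_{\{x,y\}}(\phi_{xy}-\phi_{yx})\log\frac{\phi_{xy}}{\phi_{yx}}\ge0,$$
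where the sum is over unordered pairs with $A_{xy}\neq0$. Jensen's inequality gives
$$\Theta(0)=\sum_x\rho_0(x)\log\frac{u(x)^2}{h(t)\rho_0(x)}\le\mathcal L(t),$$
and in the same way $\Theta(t)\ge-\mathcal L(t)$. Therefore
$$0\le\int_0^t\Sigma(\sigma)\,d\sigma\le2t\eta+2\mathcal L(t).\tag{7}$$
In particular, $t\eta\ge-\mathcal L(t)$.

Expanding the quadratic forms gives
$$\eta=-\langle\sqrt{\rho_\sigma},A\sqrt{\rho_\sigma}\rangle+\sum_{\{x,y\}}\big(\sqrt{\phi_{xy}}-\sqrt{\phi_{yx}}\big)^2\le\tfrac14\Sigma(\sigma).$$
Here we used that $A$ is positive semidefinite and that $(\sqrt a-\sqrt c)^2\le\frac14(a-c)\log(a/c)$. Substituting in (7) gives $4t\eta\le2t\eta+2\mathcal L(t)$, so $t\eta\le\mathcal L(t)$.

We have shown that $|t\mathcal L'(t)|\le\mathcal L(t)$. Thus $\mathcal L(t)/t$ is non-increasing and $t\mathcal L(t)$ is non-decreasing. It follows that $\mathcal L(t)\ge\min(t,1/t)\mathcal L(1)$. ∎

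### A.2 Proof of Lemma 2

Put $\bar h=\max(h(1),e^{-L})$ and $J=\lfloor L\log L\rfloor$. We first show that
$$|h^{(m)}(1)|\le\bar h\,(164L\log L)^m\qquad(1\le m\le J).\tag{8}$$

The function $h$ is entire, and $|h(z)|\le1$ for $\operatorname{Re}z\ge0$. So $h(\sqrt w)$ is bounded and analytic in the upper half-plane, and continuous on its closure. For real $w$,
$$\log|h(\sqrt w)|\le\log\bar h+L\min(|w-1|,1).$$
For $w>0$ this follows from Lemma 1, because $1-\min(t,1/t)\le\min(|t^2-1|,1)$. For $w\le0$ the right side is non-negative.

The Poisson integral of the right side majorises $\log|h(\sqrt w)|$ in the half-plane. For a standard Cauchy variable $Z$ and $0<y\le1$,
$$\mathbf E\min(y|Z|,1)\le\int_0^1\min(1,y/\sigma)\,d\sigma=y\log(e/y).$$
Hence $|h(\sqrt w)|\le\bar h\exp(L\varrho\log(e^2/\varrho))$ whenever $|w-1|\le\varrho\le1$ and $\operatorname{Im}w\ge0$.

If $|z-1|\le\varrho/3$, then $|z^2-1|\le\varrho$. By conjugate symmetry, the bound holds for $h$ on this whole disc. Choose $\varrho=m/(L\log L)$, so that $L\varrho\log(e^2/\varrho)\le4m$. Cauchy's estimate gives
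$$|h^{(m)}(1)|\le\bar h\,m!\,(3/\varrho)^me^{4m}\le\bar h\,(3e^4L\log L)^m,$$
which proves (8).

Next put
$$F(z)=\prod_i(1-\theta_iz)e^{\theta_iz}=\sum_mc_mz^m .$$
Then $c_0=1$ and $c_1=0$. The inequality $|(1-z)e^z|\le e^{|z|^2/2}$ gives $|F|\le\sqrt e$ on $|z|=\ell$, so $|c_m|\le2\ell^{-m}$. Let $F_J$ be the Taylor polynomial of degree $J$. We claim that
$$|\Pi(x)-e^{-x}F_J(x)|\le3e^{-L}\qquad(x\ge0).\tag{9}$$

For $x\le\ell/3$ we have $\Pi(x)=e^{-x}F(x)$, and the Taylor tail is at most $3\cdot3^{-(J+1)}\le3e^{-L}$. For $x>\ell/3$ we have $0\le\Pi(x)\le e^{-x}$. Also $|F_J(x)|\le2e^{x/2}$, because $2^mm!\le\ell^m$ for $m\le J$. The difference is then at most $3e^{-\ell/6}\le3e^{-L}$. This proves (9).

Finally, (8) gives
$$\langle u,e^{-A}F_J(A)v\rangle=\sum_{m\le J}(-1)^mc_mh^{(m)}(1)\ge h(1)-2\bar h\sum_{m\ge2}0.41^m\ge h(1)-\bar h\ge-e^{-L}.$$
Combining this with (9) proves the lemma. ∎

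### A.3 The cascade reproduces the excursions

Put $\delta=5Be^{-L}$.

**Positivity.** For $j\le k$, the matrix $\Pi_j(A)$ is a power of $\mathrm{Id}-A/(2\Gamma)$ and has non-negative entries.

For $j>k$, let $\tau_j=\sum_{i<j}1/\beta_i$. The indices $i<j$ include a complete block with rate at most $2\beta_{j-1}$. Hence $\theta_i=1/(\beta_i\tau_j)\le2/k\le\ell^{-2}$. We may apply Lemma 2 to $\tau_jA$ and the normalised vectors $\alpha_a,\alpha_c$; the case of a zero vector is trivial. For every $j$ we obtain
$$0\le w_{acj}-[\Pi_j]_{ac}\le4Be^{-L}.\tag{10}$$

**The infinite cascade.** Let $\zeta_0=0$, and let $\zeta_j$ be the partial sums of independent exponential times with rates $\beta_1,\beta_2,\dots$. Put $q_j(t)=\mathbf P[\zeta_{j-1}\le t<\zeta_j]$. Then $\sum_jq_j(t)=1$, and $\zeta_j$ has density $\beta_jq_j$. The cascade model therefore has kernel
$$\tilde H_{ac}(t)=\sum_{j\le r}w_{acj}q_j(t).$$

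Let $\Phi_t(x)=\sum_{j\ge1}q_j(t)\Pi_j(x)$. Then $\Phi_0=1$ and
$$\partial_t\Phi_t=\sum_jq_j\beta_j(\Pi_{j+1}-\Pi_j)=-x\Phi_t+\sum_jq_j\,(x-\beta_j)_+\Pi_j .$$
If $\beta_j<x\le2\Gamma$, an earlier complete block has its rate in $[x,2x)$, so $\Pi_j(x)\le2^{-k}$. The last sum thus lies between $0$ and $x2^{-k}$. Solving the differential equation gives $|\Phi_t(x)-e^{-tx}|\le2^{-k}$. With (1), (2) and (10), this yields
$$\Big|\sum_{j\ge1}w_{acj}q_j(t)-H_{ac}(t)\Big|\le\delta\qquad(t\ge0).\tag{11}$$

**Truncation.** The variable $\zeta_r$ has mean $\tau$, and each of its summands has mean at most $\tau/k$. Chernoff's bound with parameters $\pm k/(2\tau)$ gives
$$\mathbf P[\zeta_r\le\tau/2]\le e^{-k/8},\qquad \mathbf P[\zeta_r\ge2\tau]\le e^{-k/8}.$$
Since $T\le\tau/2$ and $w_{acj}\le B$, the terms $j>r$ in (11) contribute at most $Be^{-k/8}\le\delta$ for $t\le T$. So $|\tilde H_{ac}-H_{ac}|\le2\delta$ on $[0,T]$.

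All terms in (11) are non-negative, so $\tilde H_{ac}\le H_{ac}+\delta$ at all times. Since $\zeta_j\le\zeta_r$ for $j\le r$,
$$(1-e^{-k/8})\,\tilde e_a\le\sum_c\int_0^{2\tau}\tilde H_{ac}\le e_a+2p\tau\delta.$$
This gives $\tilde e_a-e_a\le2\Gamma e^{-k/8}+4p\tau\delta\le5p\tau\delta$.

**Coupling.** The outcome of an excursion is either a pair $(c,t)$ with $t\le T$, or no return within time $T$. Let $\nu_a$ and $\tilde\nu_a$ be the rate measures of outcomes for one molecule in port $a$ in the two models. Their total masses are $e_a$ and $\max(e_a,\tilde e_a)$. Hence
$$\|\nu_a-\tilde\nu_a\|\le2\sum_c\int_0^T|H_{ac}-\tilde H_{ac}|+(\tilde e_a-e_a)_+\le7p\tau\delta .$$

Run the two models with common reactions and direct moves, and with common excursions at rate $\min(\nu_a,\tilde\nu_a)$. Their port trajectories agree until an unshared excursion starts. This happens by time $T$ with probability at most $7pnT\tau\delta$.

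Adding a block to a non-empty cascade at most triples its mean time. The minimality of $r$ therefore gives $\Gamma\tau\le k/2+6\Gamma T$. The distance between the laws is at most
$$14pnT\tau\delta\le70pN^4(k/2+6N^2)N^{-8}\le1/N.\qquad∎$$

## Appendix B. Proof of Proposition 1

**The weights.** The spectrum of $\Delta A$ lies in $[0,1/2]$. Cover this range by $[0,1/(2I)]$ and $O(\log N)$ consecutive intervals $[y,3y/2]$ with $y\le1/2$. In each interval take $m=\lceil23\log_2N\rceil$ equally spaced positive nodes. These nodes are the $\xi_l$.

On each interval, interpolate $\xi\mapsto(1-\xi)^i$ at its nodes. The remainder is zero if $i<m$. For $m\le i\le I$, Lagrange's formula bounds it on the two kinds of interval by
$$\binom im(2I)^{-m}\le2^{-m}\qquad\text{and}\qquad\binom im(1-y)^{i-m}(y/2)^m\le2^{-m}.$$
There are thus piecewise polynomials $\varphi_l$, independent of $i$, with
$$\Big|(1-\xi)^i-\sum_l\varphi_l(\xi)(1-\xi_l)^i\Big|\le N^{-23}.$$

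Since $\Delta^2B\le1$, inequality (1) shows that $v_{acl}=\Delta^2[\varphi_l(\Delta x)]_{ac}$ satisfies (4). The numbers $\Delta^2[(1-\Delta x)^i]_{ac}$ are rational and are obtained by matrix powers from the original rates. So (4) is a feasible linear program of polynomial size, and a rational solution can be found in polynomial time.

**Discretising time.** Consider the three-part step of Section 4.2 with the true interior, each molecule making each jump or loss with probability $\Delta$ times its rate. This is an ordinary Markov chain. Give each of its steps an independent uniform time.

The total event rate in the CTMP is at most $\Lambda'=\Lambda+n\Gamma\le2N^2$. Start both processes from the same state, in which the events have rates $\kappa_1,\kappa_2,\dots$. In both processes:

- no event occurs with probability at least $1-\Delta\sum_j\kappa_j$;
- event $j$ occurs alone with density at least $\kappa_j(1-\Lambda'\Delta)$ at each time in the step.

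They can therefore be coupled so that a step fails with probability at most $(\Lambda'\Delta)^2$. Over $I$ steps, the laws of $(\mathcal B,X(T))$ differ by at most $2I(\Lambda'\Delta)^2\le8N^{-3}$.

**Replacing the interior.** In the discrete chain, a molecule in port $a$ has one of three kinds of outcome:

- it is in a given port after its current move;
- it enters the interior, makes $i\le I$ moves there, and then enters port $c$;
- neither of these occurs.

The second outcome has probability $\Delta^2[(1-\Delta x)^i]_{ac}$. In the signed model, summing over compartments gives it the weight $\sum_lv_{acl}(1-\xi_l)^i$. Outcomes of the first kind have the same weight in both models. The weights of every move sum to one, so the weight of not returning by any given step is one minus the weight of returning by that step.

The two outcome measures thus have total mass one. By (4), they differ by at most $\eta=2p(I+1)N^{-23}$.

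Assign in advance $n$ outcomes to every port at every step, and use as many as there are molecules present. Unused outcomes sum out to one. In both models, the law of the port trajectory is the image of the product of these $pnI$ outcome measures under the same Markov kernel, namely the chemistry. For the signed model this is a rearrangement of finite sums.

The two products differ in norm by at most $(1+\eta)^{pnI}-1\le N^{-3}$. Markov kernels, including the placement of the uniform times, do not increase this norm. The total error is at most $9N^{-3}\le N^{-2}$. ∎

## Appendix C. Proof of Theorem 3

**The system.** Let $G=\lfloor N^{1/300}\rfloor$ and $T=2G+1$. The voxels are $-G^2,\dots,G^2$, with jump rate 1 between neighbours and reflecting ends. The receiver is in voxel 0 and the transmitter is in voxel 1.

Symbol $j\in\{0,\dots,G\}$ releases $jG^{100}$ molecules from a stock of $n=G^{102}$, while the stock lasts. As in [1], binding occurs at rate $\lambda n_R(M-b)$, where $n_R$ is the count in the receiver voxel, and unbinding occurs at rate $\mu b$. Take
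$$M=G^{185},\qquad\lambda=G^{-210},\qquad\mu=G^{-110}.$$
This system satisfies the assumptions of Theorem 2.

Consider also an ideal receiver, at which each molecule in voxel 0 binds independently and permanently at rate $\kappa=\lambda M=G^{-25}$. The two receivers can be coupled with failure probability at most $T(\lambda n^2+\mu n)=o(1)$. We analyse the ideal one.

**The messages.** Put $g=\log G$, $m=\lfloor g^2/3\rfloor$ and $t_i=\lceil\sqrt G\,e^{i/g}\rceil$ for $1\le i\le m$. For large $G$,
$$\sqrt G\le t_i\le G,\qquad t_{i+1}/t_i\ge e^{1/(2g)}.$$
A message is a vector $a\in\{1,\dots,G\}^m$. We send symbol $a_j$ at time $G-t_j$, and symbol 0 at all other times. Let $V_i$ be the increase in $b$ over $[G+t_i,G+t_i+1]$. The vector $V$ depends only on the history after $t_0=G$.

The walk on $\mathbb Z$ goes from 1 to 0 in time $t$ with probability $\frac1\pi\int_0^\pi e^{-xt}\cos\vartheta\,d\vartheta$, where $x=2-2\cos\vartheta$. A molecule of burst $j$ therefore contributes to $V_i$ with probability $\kappa(F_{ij}+F'_{ij})$, where
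$$F_{ij}=\frac1\pi\int_0^\pi e^{-x(t_i+t_j)}\,\frac{1-e^{-x}}{x}\cos\vartheta\,d\vartheta,\qquad|F'_{ij}|\le\kappa T+e^{-G}.$$
The two error terms bound the effects of earlier binding and of reaching an end of the line. They give $\|F'\|_2\le G^{-23}$.

**Conditioning of $F$.** For $\|u\|_2=1$, put $\psi(x)=\sum_iu_ie^{-xt_i}$. Then $\psi(x)^2\le me^{-2x\sqrt G}$. The range $\vartheta\le\pi/3$ corresponds to $x\le1$. There the factor $(1-e^{-x})\cos\vartheta/x$ is at least $1/4$, and $d\vartheta\ge dx/2$. Hence
$$u^{\mathsf T}Fu\ge\frac1{8\pi}\int_0^1\psi^2\,dx-me^{-2\sqrt G}\ge\frac1{8\pi}u^{\mathsf T}Cu-2me^{-2\sqrt G},$$
where $C_{ij}=1/(t_i+t_j)$ is the positive definite Gram matrix of the functions $e^{-xt_i}$ on $[0,\infty)$.

By Cauchy's determinant formula,
$$(C^{-1})_{ii}=2t_i\prod_{j\ne i}\Big(\frac{t_i+t_j}{t_i-t_j}\Big)^2\le2G\exp\Big(4\sum_{j\ge1}\log\coth\frac j{4g}\Big)\le2G^{1+2\pi^2}.$$
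The last step uses $\int_0^\infty\log\coth x\,dx=\pi^2/8$. The trace of $C^{-1}$ is thus at most $G^{21}$ for large $G$. It follows that the least eigenvalue of $F$ is at least $G^{-22}$, and that $\|(F+F')^{-1}\|_2\le2G^{22}$.

**Reading the message.** We have $\mathbf EV=\kappa G^{100}(F+F')a$. The molecules are independent and each binds at most once, so $\mathbf E\|V-\mathbf EV\|_2^2\le n$. The estimate $(\kappa G^{100})^{-1}(F+F')^{-1}V$ therefore has mean square error at most
$$G^{-150}\cdot4G^{44}\cdot G^{102}=4G^{-4}.$$
Round it to the nearest message. For large $G$, this decoder errs with probability at most $1/8$ for every message, also with the actual receiver.

**The rank.** Take any model as in the theorem. Form the $G^m\times G^m$ matrix whose $(a,a')$ entry is the weight that the model gives to decoding $a'$ when $a$ is sent. Each row differs from the corresponding row of the identity by at most $1/2+1/4<1$ in norm, so the matrix is invertible.

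Its rows are images of the marginals on the history after $t_0$ under a single linear map. Those marginals are therefore linearly independent. All messages use the same symbols from $t_0$ onwards, so the dimension of the model is at least
$$G^m=\exp\big(g\lfloor g^2/3\rfloor\big)\ge\exp(c\log^3N).\qquad∎$$
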